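\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bX}{{\bf X}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bw}{{\bf w}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ECR}{\mathrm{ECR}}
\renewcommand{\hat}[1]{\widehat{#1}}

\begin{document}
\title{Sharp Thresholds for Sparse K-Means with $\ell_2/\ell_1$ Penalty Tuned by Gap Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
The sparse k-means of Witten and Tibshirani ($\ell_1$-k-means for short), tuned by the permutation gap statistic, is a standard method for clustering high-dimensional data. It sometimes keeps every noise feature. Chang, Wang, Li and Xu introduced the $\ell_0$-k-means for this reason and asked whether the $\ell_1$-k-means is feature selection consistent.

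In this article we answer the question for the whole procedure, tuning included: it is consistent only when the data contain \emph{enough noise features}. Consider their Gaussian mixture with $n$ samples, $K$ clusters and $p^*$ relevant features out of $p$. Under mild growth conditions there is a sharp threshold at $p=\gamma n\sqrt{p^*}/(K-1)$, where $\gamma$ is a quantization constant. Below it, all $p$ features are selected with probability tending to one. Above it, exactly the relevant features are selected. For weaker and unequal signals we determine the asymptotic value of the soft threshold chosen by the gap statistic, and with it the number of false selections. For two clusters we find a second sharp threshold: if the Euclidean norm of the vector of between-cluster variances is below $2/\pi$, the optimal partition is asymptotically uncorrelated with the truth for every tuning parameter. Finally, we show that the $\ell_0$-k-means avoids this second failure, but that its gap-tuned version is inconsistent in some settings where the $\ell_1$-k-means is exact.
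\end{abstract}

\section{Introduction}
In many high-dimensional data sets the groups differ on only a few features, and the analyst wants both the groups and those features. Witten and Tibshirani~\cite{WT} proposed to maximize a weighted Between-Cluster Sum of Squares (BCSS) over the partition and the feature weights, subject to an $\ell_2$ and an $\ell_1$ constraint on the weights. They chose the $\ell_1$ radius by a version of the gap statistic~\cite{TWH}, which compares the optimal value on the data with the optimal value after each feature has been permuted independently. This tuning rule has since been carried over to other sparse clustering methods~\cite{Chang,AP}.

The method often selects too many features~\cite{WT,Chang,AP}. Chang, Wang, Li and Xu~\cite{Chang} pointed to a simulation in which all 150 noise features were kept, and they replaced the constraints by an $\ell_\infty/\ell_0$ penalty. They studied the consistency of the resulting $\ell_0$-k-means when the number of relevant features is known, and left the consistency of the $\ell_1$-k-means as an open problem.

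Several results have appeared since then. The journal version~\cite{Chang2} of that paper establishes a screening property for both methods in Gaussian mixtures. Screening concerns the retention of relevant features, so it is compatible with keeping all the noise. Kim and Lim~\cite{KL} proved that, for a given radius and bounded data, the $\ell_1$-k-means converges to the optimizer of its population criterion. They noted that this optimizer is hard to identify. Consistency theorems for other sparse variants of k-means can be found in~\cite{SWF,CD,RZ,ZZF}, and the statistical and computational limits of sparse clustering are studied in~\cite{ASW,VA,EGV}. To our knowledge, no earlier result determines which features the gap statistic selects. The obstacle is that the gap curve is flat to leading order near its maximum. Locating the maximum requires the \emph{slope} of an optimal value over all partitions of permuted data, and permuted data have no true partition to expand around.

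In this paper we compute that slope. For every partition, the BCSS values of the permuted features consist of a few large entries, created by fitting the partition to a few features, and a bulk that follows a $\chi^2$ law. The large entries determine the optimal value, and the bulk determines its slope. Balancing the slopes for the original and the permuted data gives a scalar equation for the soft threshold. With few noise features the equation has no positive root, and nothing is removed. With many, the root is large and the noise is removed completely.

The paper proceeds as follows. Section~\ref{sec:main} introduces the notation, states the thresholds and compares the two penalties. Section~\ref{sec:exp} relates the results to the simulations reported in~\cite{Chang}. Section~\ref{sec:conc} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Sparse Clustering with $\ell_2/\ell_1$ Penalty and Gap Statistics}\label{sec:main}
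\subsection{Notion and Notations}
Let $\bX\in\mathbb{R}^{n\times p}$ have columns $\bX_1,\dots,\bX_p$, and let $\C=\{C_1,\dots,C_K\}$ be a partition of the samples into $K\ge2$ nonempty clusters. Let $P_\C$ be the orthogonal projection onto the vectors that sum to zero and are constant on each cluster. It has rank $K-1$. The BCSS of the $j^{th}$ feature is
\[
a_j(\C)=\|P_\C\bX_j\|_2^2 .
\]
The pairwise formula in~\cite{WT,Chang} gives twice this quantity, which does not affect the solutions. For $s\ge1$, the $\ell_1$-k-means solves
\begin{equation}\label{l1}
J(s)=\max_\C h_s(a(\C)),\qquad h_s(a)=\max\{\bw^\top a:\ \|\bw\|_2\le1,\ \|\bw\|_1\le s,\ w_j\ge0\}.
\end{equation}
For $s>1$ the optimal weight vector is proportional to $(a-\Delta)_+$, for a \emph{soft threshold} $\Delta\ge0$ (Lemma~\ref{L:soft}). A feature is \emph{selected} if its weight is positive.

Fix $B\ge1$. Let $\bX^{(1)},\dots,\bX^{(B)}$ be obtained by applying independent uniform permutations to the entries within each column of $\bX$. Write $a^{(r)}(\C)$ and $J_r(s)$ for the quantities computed from $\bX^{(r)}$. The tuning parameter is
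\begin{equation}\label{gap}
\hat s\in\arg\max_{1\le s\le\sqrt p}\Gap(s),\qquad \Gap(s)=\log J(s)-\frac1B\sum_{r=1}^B\log J_r(s).
\end{equation}
We denote by $(\hat\C,\hat\bw)$ a solution of (\ref{l1}) at $\hat s$, and by $\hat\Delta$ its soft threshold. All maxima are global, and our statements hold for every choice of maximizers. Following~\cite{Chang}, the error of $\C$ with respect to the true partition $\C^*$ is $\ECR(\C)=1-n^{-1}\sum_l\max_k|C_k^*\cap C_l|$.

\subsection{Gap Statistics on Permuted Data}
We begin with a deterministic fact that shows how all features can come to be selected.

\begin{theorem}\label{T:det}
Let $\bX\neq0$ be any matrix with centered columns, and put
\[
s_0=(K-1)\max_r\|\bX^{(r)}\|_{op}^2/J(1).
\]
If $\hat s\ge s_0$, which is the case whenever $\max_s\Gap(s)\ge\log s_0$, then $\hat\bw=a(\hat\C)/\|a(\hat\C)\|_2$. Thus every feature with nonzero BCSS is selected.
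\end{theorem}

The reason is that the permuted objective stops growing at $s_0$. For a matrix of independent standard Gaussian entries, the ratio in $s_0$ is of order $1+p/n$. Noise features are therefore what allows the permuted objective to penalize a large $s$.

To obtain exact thresholds we use a Gaussian mixture. Let $z_1,\dots,z_n$ be i.i.d.\ labels with fixed probabilities $\pi_1,\dots,\pi_K>0$, let $\C^*$ be the partition they induce, and let
\begin{equation}\label{model}
x_{ij}=\mu_{z_ij}+\varepsilon_{ij},\qquad \mu_{kj}=0\ \text{ for }j>p^*,
\end{equation}
where the $\varepsilon_{ij}$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the labels. There are $q=p-p^*\ge1$ noise features. Put
\[
b_j=\Var(\mu_{z_1j}),\qquad \beta=\|b\|_2,\qquad \tau=\|b\|_1/\|b\|_2 .
\]
The dimensions and the means may depend on $n$. In the rest of the paper we let $n\to\infty$ and assume the following.
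\begin{itemize}
\item[(A1)] There are a constant $D\ge1$ and a scale $\lambda=\lambda_n\in(0,D]$ such that $|\mu_{kj}|\le D\lambda$ and $b_j\ge\lambda^2$ for $j\le p^*$, and $\sum_j(\mu_{kj}-\mu_{k'j})^2\ge p^*\lambda^2/D$ for $k\ne k'$.
\item[(A2)] $\log^2n=o(p^*)$ and $\sqrt{p^*}\log^3(np)=o(n)$.
\end{itemize}
Under (A1) we have $\beta\asymp\sqrt{p^*}\lambda^2$ and $\tau\asymp\sqrt{p^*}$. The model of~\cite{Chang}, in which $\mu_{kj}=\mu_k$ for $j\le p^*$ with fixed distinct $\mu_k$, satisfies (A1).

\begin{definition}\label{D:gamma}
For a random vector $Y$ with law $F$ on $\mathbb{R}^m$, let
\[
\Gamma(F)=\sup_{\phi:\mathbb{R}^m\to\{1,\dots,K\}}\Big\|\big(\Var\,\E[Y_j\mid\phi(Y)]\big)_{j\le m}\Big\|_2 ,
\]
where $\phi$ is measurable. The \emph{null level} of the model is $\gamma=\Gamma(F_1\otimes\dots\otimes F_p)$, where $F_j$ is the marginal law of $x_{1j}$.
\end{definition}

The null level is the value per sample that the population criterion reaches when the features are independent. It is bounded away from zero and infinity, and it tends to $2/\pi$ when $K=2$ and $\lambda\to0$ (Lemma~\ref{L:null}).

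\subsection{Theoretical Analysis of $\ell_1$-k-means}
Let $\beta_0=2/\pi$ if $K=2$, and $\beta_0=\{2(K-1)D^5/\min_k\pi_k\}^{1/2}$ if $K\ge3$. Define
\begin{equation}\label{qc}
R=\frac\beta\gamma,\qquad q_c=\frac{\gamma\,n\,\|b\|_1}{(K-1)(\|b\|_2-\gamma)},\qquad H(t)=\E(\chi^2_{K-1}-t)_+ .
\end{equation}
If $\liminf\beta>\beta_0$, then $\liminf R>1$ (Lemma~\ref{L:signal}). For $R>1$, the function $H(t)-H(Rt)/R$ decreases strictly from $\gamma n\tau/q_c$ at $t=0$ to zero at infinity. Hence the equation
\begin{equation}\label{root}
H(t)-\frac{H(Rt)}R=\frac{\gamma n\tau}q
\end{equation}
has a positive root $t^*$ if and only if $q>q_c$. In that case we put $\Delta^*=Rt^*$. Our main result is the following.

\begin{theorem}[Feature Selection Threshold]\label{T:main}
Suppose that $\liminf\beta>\beta_0$. With probability tending to one, $\hat\C=\C^*$ and every relevant feature is selected. The number $N_0$ of selected noise features behaves as follows.
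\begin{itemize}
\item[(I)] If $\limsup q/q_c<1$, then with probability tending to one $\hat\Delta=0$, $N_0=q$, and $s=\sqrt p$ maximizes the gap statistic.
\item[(II)] If $\liminf q/q_c>1$, then in probability
\[
\hat\Delta/\Delta^*\to1\qquad\text{and}\qquad N_0/q-\PP(\chi^2_{K-1}>\Delta^*)\to0 .
\]
\item[(III)] In case (II), put $\alpha=\Delta^*/(2\log q)$. If $\liminf\alpha>1$, then $\PP(N_0=0)\to1$. If $\limsup\alpha<1$, then $N_0=q^{1-\alpha+o_\PP(1)}$.
\end{itemize}
\end{theorem}

In the model of~\cite{Chang}, the method passes directly from selecting all of the noise to selecting none of it.

\begin{corollary}\label{C:main}
Suppose that $\mu_{kj}=\mu_k$ for $j\le p^*$, with fixed distinct $\mu_1,\dots,\mu_K$. Fix $\epsilon>0$.
\begin{itemize}
\item[(I)] If $p\le(1-\epsilon)\gamma n\sqrt{p^*}/(K-1)$, then $\PP(\hat w_j>0\text{ for all }j\le p)\to1$.
\item[(II)] If $p\ge(1+\epsilon)\gamma n\sqrt{p^*}/(K-1)$, then $\PP(\hat w_j>0\text{ exactly for }j\le p^*)\to1$.
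\end{itemize}
\end{corollary}

Some consequences deserve mention.
\begin{itemize}
\item A stronger signal does not cure the failure. Corollary~\ref{C:main}~(I) holds for arbitrarily well separated fixed means, even though the partition is exactly right. It also holds when $s$ is searched over any grid that contains $\sqrt p$.
\item Adding noise does cure it. In the setting of Corollary~\ref{C:main}, appending $np$ independent $\mathcal N(0,1)$ columns preserves (A2) and moves any problem into case (II).
\item If $R$ has a finite limit, there are four regimes. All noise features are kept for $q<q_c$. A fraction of them is kept when $q/q_c$ is a constant larger than one. When $q/q_c\to\infty$ we have $\Delta^*\sim2R\log(q/(n\tau))$, and a vanishing fraction is kept. Selection becomes exact once $\log q/\log(n\tau)$ passes $R/(R-1)$.
\end{itemize}

For two clusters the condition on $\beta$ cannot be weakened, however $s$ is chosen.

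\begin{theorem}[Partition Threshold]\label{T:collapse}
Suppose that $K=2$, $\limsup\beta<2/\pi$ and $p\log^2n=o(n^3)$. Uniformly over all $s\ge1$ and all optimal partitions $\C_s$ of (\ref{l1}), the sample correlation between the cluster indicators of $\C_s$ and $\C^*$ tends to zero in probability, and
\[
\ECR(\C_s)\stackrel{\PP}{\to}\min(\pi_1,\pi_2),\qquad \max_ja_j(\C_s)/n\stackrel{\PP}{\to}2/\pi .
\]
\end{theorem}

The limiting error is that of a partition chosen without looking at the data, and $2/\pi$ is the variance explained by cutting one standard Gaussian feature at zero. The $\ell_2$ constraint is meant to keep the weight from concentrating on a single feature~\cite{WT,AP}, but below the threshold the optimal partition still fits a single feature. The condition on $p$ includes the range $p\le p^*n$ considered in~\cite{Chang}.

\subsection{Comparison with $\ell_0$-k-means}
The $\ell_0$-k-means replaces the constraints in (\ref{l1}) by $\|\bw\|_\infty\le1$ and $\|\bw\|_0\le s$. For an integer $s$ it maximizes the sum of the $s$ largest $a_j(\C)$ and selects those $s$ features. Its gap statistic is defined as in (\ref{gap}) and maximized over $s=1,\dots,p$.

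\begin{theorem}\label{T:l0}
Suppose that $\|b\|_1\to\infty$ and $n\lambda^2/\log(np)\to\infty$.
\begin{itemize}
\item[(I)] With $s=p^*$, the $\ell_0$-k-means has $\ECR=o_\PP(1)$ and misses $o_\PP(p^*)$ relevant features.
\item[(II)] For every $\epsilon>0$ there is $\kappa=\kappa(K,\epsilon)>0$ with the following property. Suppose also that $|\mu_{kj}|\le1$, $p^*\log p\ge n$, $p\ge(n+p^*)^{1+\epsilon}$, and that at least half of the relevant features have $b_j\le\kappa\|b\|_1/p^*$. Then the gap-tuned $\ell_0$-k-means selects exactly the relevant features with probability tending to zero.
\end{itemize}
\end{theorem}

\begin{itemize}
\item Part (I) is of the same type as the known bounds for exhaustive search~\cite{VA,EGV}, and we include it for contrast. For $K=2$, $\|b\|_1$ is $\pi_1\pi_2$ times the squared distance between the centers. The $\ell_0$-k-means needs it only to diverge, whereas the $\ell_1$-k-means needs it to reach $(2/\pi)\tau\asymp\sqrt{p^*}$.
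\item Part (II) goes the other way. Take $p^*=n$, $p=n^2$ and two fixed signal levels that are far enough apart. The gap-tuned $\ell_0$-k-means is then inconsistent, while the gap-tuned $\ell_1$-k-means is exact by Theorem~\ref{T:main}.
\end{itemize}

\section{Comparison with Reported Experiments}\label{sec:exp}
We have not run new simulations. Experiment~2 of~\cite{Chang} uses $n=60$, $K=3$, $p^*=50$ and cluster means $\mu,-\mu,0$. Table~\ref{tab} is computed from the counts reported there.

\begin{table}[ht]
\centering
\caption{Fraction of noise features kept by the $\ell_1$-k-means in~\cite{Chang}.}\label{tab}
\begin{tabular}{cccc}
\toprule
 & $q=150$ & $q=450$ & $q=950$\\
\midrule
$\mu=0.6$ & 0.99 & 0.52 & 0.35\\
$\mu=0.7$ & 1.00 & 0.34 & 0.28\\
\bottomrule
\end{tabular}
\end{table}

The pattern is that of Theorem~\ref{T:main}: essentially everything is kept in the smallest dimension, and the fraction falls as noise is added. With the rough value $\gamma\approx1$, formula (\ref{qc}) gives $q_c$ near $500$ for $\mu=0.6$ and near $370$ for $\mu=0.7$. These have the right order, although the observed transition comes earlier. The comparison is only qualitative, since $n$ is small and the reported runs use local optimization.

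\section{Conclusion}\label{sec:conc}
We analyzed the $\ell_1$-k-means together with its tuning rule. The findings are as follows.
\begin{itemize}
\item The gap statistic selects every feature when $q<q_c$. When $q>q_c$, it chooses the soft threshold given by (\ref{root}). In the model of~\cite{Chang}, this makes $\gamma n\sqrt{p^*}/(K-1)$ a sharp threshold for feature selection consistency.
\item For two clusters, $\|b\|_2=2/\pi$ separates exact recovery of the partition from failure at every tuning parameter.
\item The $\ell_\infty/\ell_0$ penalty removes the second obstruction, but with gap tuning it does not dominate the $\ell_2/\ell_1$ penalty.
\end{itemize}
Some questions remain. We do not know the best value of $\beta_0$ for $K\ge3$, or the behavior exactly at the thresholds. Apart from Theorem~\ref{T:det}, the results concern independent Gaussian noise and columns that are not rescaled. We have not analyzed the local optima found by the alternating algorithm, or the one-standard-deviation variant of the tuning rule.

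\section{Appendix: Proofs}\label{sec:proofs}
\subsection{Complement Lemmas}
Unless we say otherwise, asymptotic relations hold on an event of probability tending to one, with deterministic error terms that are uniform in the partition and in $\Delta$. Implicit constants may depend on $K$, $B$, $D$, the $\pi_k$, and the margins in the $\liminf$ and $\limsup$ hypotheses. We use three standard inequalities~\cite{BLM,LM}, each of which fails with probability at most $e^{-t}$.
\begin{itemize}
\item (Gaussian concentration) A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by at most $\sqrt{2t}$.
\item (Bernstein) If $Y_j\le M$ are independent, $M>0$ and $\sum_j\E Y_j^2\le v$, then $\sum_j(Y_j-\E Y_j)\le\sqrt{2vt}+Mt$.
\item (Quadratic forms) If $G_i$ are i.i.d.\ $\mathcal N(0,1)$ and $0\le c_i\le c$, then $\sum_ic_iG_i^2\le2\sum_ic_i+3ct$.
\end{itemize}

Write $\bX=\bM+\bE$ for the means and the noise in (\ref{model}), and $P_*=P_{\C^*}$. Put
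\[
u_j(\C)=\|P_\C\bM_j\|_2^2,\qquad e_j(\C)=\|P_\C\bE_j\|_2^2 .
\]
A star denotes evaluation at $\C^*$. The true cluster sizes satisfy $n_k/n\to\pi_k$, so $u_j^*=(1+o(1))nb_j$ uniformly in $j$. Almost surely, each of the finitely many vectors $a(\C)$ and $a^{(r)}(\C)$ has distinct positive entries. For a vector $y$ we put $g_y(\Delta)=\|(y-\Delta)_+\|_2$.

The first lemma is the soft thresholding formula of~\cite{WT} in dual form.

\begin{lemma}\label{L:soft}
Let $y$ have distinct positive entries and let $s\ge1$. Then
\[
h_s(y)=\min_{\Delta\ge0}\{s\Delta+g_y(\Delta)\}.
\]
If $0<\|(y-\Lambda)_+\|_1\le s\,g_y(\Lambda)$, the minimum is attained in $[0,\Lambda]$. For $s>1$ the minimizer $\Delta$ is unique, the unique optimal weight is $(y-\Delta)_+/g_y(\Delta)$, the derivative of $h_s(y)$ in $s$ is $\Delta$, and
\begin{equation}\label{kkt}
\|(y-\Delta)_+\|_1\le s\,g_y(\Delta),\quad\text{with equality if }\Delta>0 .
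\end{equation}
\end{lemma}
\begin{proof}
Every feasible $\bw$ satisfies $\bw^\top y\le\Delta\|\bw\|_1+\bw^\top(y-\Delta)_+\le s\Delta+g_y(\Delta)$. The function $g_y$ is convex, with derivative $-\|(y-\Delta)_+\|_1/g_y(\Delta)$ below the largest entry of $y$. It is strictly convex below the second largest entry and has slope $-1$ between the two largest. This gives the location of the minimum and, for $s>1$, its uniqueness and (\ref{kkt}). The stated weight is then feasible and gives equality above. It is unique by the equality case of the Cauchy--Schwarz inequality. The derivative in $s$ follows from the uniqueness of $\Delta$. For $s=1$, both sides of the formula equal $\max_jy_j$.
\end{proof}

The next lemma separates the large entries from the bulk. As in~\cite{Chang}, we take a union bound over the at most $K^n$ partitions.

\begin{lemma}\label{L:bulk}
There is a constant $A$, depending only on $K$ and an upper bound for the $|\mu_{kj}|$, for which the following holds. Put
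\[
\Lambda=A\log(np),\qquad V(y)=g_y(\Lambda),\qquad Q(\Delta)=q\,\E(\chi^2_{K-1}\wedge\Lambda-\Delta)_+^2 .
\]
\begin{itemize}
\item[(I)] For a fixed $\C$, $\PP(\sum_je_j\one\{e_j>\Lambda\}>At)\le e^{1-t}$. Also $\max_je_j^*\le\Lambda$. For all $\C$, and for $y=e(\C)$ or $y=a^{(r)}(\C)$,
\begin{equation}\label{large}
\sum_jy_j\one\{y_j>\Lambda\}\le An,\qquad\text{and hence}\qquad\sum_{j\le p^*}y_j\le p^*\Lambda+An=o(n\tau).
\end{equation}
\item[(II)] For the same vectors $y$ and all $\Delta\ge0$,
\begin{equation}\label{first}
\sum_{j>p^*}(y_j-\Delta)_+=(1+o(1))\,qH(\Delta)+o(n\tau).
\end{equation}
\item[(III)] For $y=a^{(r)}(\C)$ and $0\le\Delta\le\Lambda$,
\begin{equation}\label{second}
g_y(\Delta)^2=V(y)^2+Q(\Delta)+O\big(\Lambda\sqrt{nQ(\Delta)}\big)+o(n^2).
\end{equation}
The same holds for $y=a(\C)$, with $o(n^2(1+\beta))$ as the last term.
\end{itemize}
\end{lemma}
Since $\Lambda^2=o(n)$, the $O(\cdot)$ term in (\ref{second}) is $o(n^2+Q(\Delta))$.
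\begin{proof}
(I) Condition on the labels and fix $\C$. The $y_j$ are then independent. A uniformly permuted label vector has the law of an i.i.d.\ sample from the proportions $(n_k/n)$, conditioned on having the counts $(n_k)$. That event has probability at least $(n+1)^{-K}$~\cite[Section~11.1]{CT}. Without the conditioning, a column has i.i.d.\ sub-Gaussian entries. Since $P_\C$ has rank $K-1$ and removes their common mean, there is $\theta>0$, depending only on $K$ and the bound on the means, such that $\E e^{2\theta y_j}\le2$. With the conditioning, $\E e^{2\theta y_j}\le2(n+1)^K$. For large $A$ it follows that $\PP(y_j>\Lambda)\le1/(np)$ and
\[
\E\exp(\theta y_j\one\{y_j>\Lambda\})\le1+2(n+1)^Ke^{-\theta\Lambda}\le1+1/(np).
\]
Multiplying over $j$, applying Markov's inequality and taking union bounds proves (I).

(II) For fixed $\C$, the $y_j$ with $j>p^*$ are i.i.d.\ $\chi^2_{K-1}$. The hazard rate of this law tends to $1/2$. Thus $\xi=(\chi^2_{K-1}-\Delta)_+$ satisfies
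\begin{equation}\label{xi}
\E[\xi^2e^{\xi/4}]\lesssim H(\Delta)\quad\text{uniformly in }\Delta\ge0 ,
\end{equation}
and so $\log\E e^{\theta(\xi-H(\Delta))}\lesssim\theta^2H(\Delta)$ for $|\theta|\le1/4$. Chernoff's bound with $\theta=\pm\tau^{-1/2}$ shows that the sum differs from $qH(\Delta)$ by $O(\tau^{-1/2}qH(\Delta)+n\tau^{1/2})$, except with probability $2K^{-2n}$. Take a union bound over $\C$ and over a grid of mesh $1/p$ in $[0,\Lambda]$, which has $e^{o(n)}$ points. The sum and its mean are $p$-Lipschitz in $\Delta$, so the bound extends to $[0,\Lambda]$. For $\Delta>\Lambda$ both are $O(n)$, by (I) and its proof.

(III) We have the identity
\[
g_y(\Delta)^2=V(y)^2+2(\Lambda-\Delta)\|(y-\Lambda)_+\|_1+\sum_j(y_j\wedge\Lambda-\Delta)_+^2 .
\]
By (\ref{large}), the middle term is $O(n\Lambda)$ for permuted data. For $y=a(\C)$ it is $O(n\tau(1+\beta)\Lambda)$, because $a_j\le2u_j+2e_j$. In the last sum, the relevant features contribute at most $p^*\Lambda^2=o(n^2)$. The other summands lie in $[0,\Lambda^2]$, and their second moments add up to at most $\Lambda^2Q(\Delta)$. Bernstein's inequality and the same union bound show that their sum is $Q(\Delta)+O(\Lambda\sqrt{nQ(\Delta)}+n\Lambda^2)$. Now apply (A2).
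\end{proof}

Let $y^{[m]}$ be the vector of the $m$ largest entries of $y$. A nonnegative vector with sum at most $An$ has Euclidean norm at most $An/\sqrt m$ outside its $m$ largest entries. Hence, for the vectors in (\ref{large}),
\begin{equation}\label{top}
\big|V(y)-\|y^{[m]}\|_2\big|\le\sqrt m\,\Lambda+An/\sqrt m .
\end{equation}
This reduces the large entries to a problem in fixed dimension. There we use Pollard's description of k-means through the quadratic Wasserstein distance $W_2$~\cite{Pollard}.

\begin{lemma}\label{L:null}
\begin{itemize}
\item[(I)] For each $r$, $\max_\C V(a^{(r)}(\C))=(\gamma+o(1))n$.
\item[(II)] $2/\pi\le\gamma\le\sqrt{K-1}\,(1+\max_jb_j)$. If $K=2$ and $\lambda\to0$, then $\gamma\to2/\pi$.
\item[(III)] Fix $m$. Uniformly over sets $T$ of $m$ columns, $\|\bE_T\|_{op}^2\le(1+o(1))n$. Moreover, every split of the rows of $\bE_T$ in $C_k^*$ into two parts has total BCSS at most $(2/\pi+o(1))n_k$.
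\end{itemize}
\end{lemma}
\begin{proof}
The variance decomposition gives
\begin{equation}\label{quant}
\Gamma(F)=\sup_{\bw\ge0,\ \|\bw\|_2\le1}\Big\{\sum_jw_j\Var Y_j-\inf_{c_1,\dots,c_K}\E\min_k\sum_jw_j(Y_j-c_{kj})^2\Big\}.
\end{equation}
The infimum is the squared $W_2$ distance from the law of $(\sqrt{w_j}Y_j)_j$ to the set of laws with at most $K$ atoms. So, on laws with bounded second moment, the expression in braces is Lipschitz for $W_2$, uniformly in $\bw\in[0,1]^m$. The same is then true of $\Gamma$.

Let $Y$ have law $\bigotimes_{j\le p}F_j$, and put $v_j=\Var\,\E[Y_j\mid\phi(Y)]$. The centered functions of $\phi(Y)$ form a space of dimension at most $K-1$. Bessel's inequality gives $\sum_jv_j/\Var Y_j\le K-1$, and each term is at most one. This proves the upper bound in (II). It also shows that $\|v\|_2-\|v^{[m]}\|_2=O(m^{-1/2})$. By (\ref{quant}), restricting the weights to a set $T$ gives $\Gamma(\bigotimes_{j\in T}F_j)$. Therefore
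\begin{equation}\label{gammam}
\gamma=\max_{|T|=m}\Gamma\Big(\bigotimes_{j\in T}F_j\Big)+O(m^{-1/2}).
\end{equation}

Cutting a noise feature at zero shows that $\gamma\ge2/\pi$. Conversely, split a standard Gaussian vector $G$ by a set $U$ of probability $\Phi(t)$. Half-spaces maximize $\|\E G\one_U\|_2$, so the total between-cluster variance is
\begin{equation}\label{half}
\frac{\|\E G\one_U\|_2^2}{\Phi(t)(1-\Phi(t))}\le\frac{e^{-t^2}}{2\pi\,\Phi(t)(1-\Phi(t))}\le\frac2\pi .
\end{equation}
The last step is the classical bound $(2\Phi(t)-1)^2\le1-e^{-t^2}$, obtained by enclosing a square in a disc. For $K=2$ this gives $\Gamma(\mathcal N(0,I_m))=2/\pi$. Continuity and (\ref{gammam}) complete the proof of (II).

Next fix $m$, and let $\hat F_T$ be the empirical law of the rows of $\bX_T^{(r)}$. We claim that
\[
\max_{|T|=m}W_2\Big(\hat F_T,\bigotimes_{j\in T}F_j\Big)=o(1).
\]
Group the rows by their $m$ permuted labels $(k_1,\dots,k_m)$. Condition on the counts $n_k$, with $n_k/n\to\pi_k$. By Hoeffding's inequality and the conditioning argument of Lemma~\ref{L:bulk}, the frequency of a group differs from $\pi_{k_1}\cdots\pi_{k_m}$ by more than a fixed $\epsilon$ with probability $e^{-\Omega(n)}$. Given the permuted labels, the rows in a group are i.i.d.\ Gaussian with identity covariance and bounded mean. For $N$ such rows, the $W_2$ distance between the empirical and the true law has expectation $o(1)$ and is $N^{-1/2}$-Lipschitz in the noise. It too exceeds $\epsilon$ with probability $e^{-\Omega(n)}$. There are at most $p^m=e^{o(n)}$ sets $T$, and the claim follows by coupling the groups.

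Since $\max_\C\|a^{(r)}(\C)^{[m]}\|_2=n\max_{|T|=m}\Gamma(\hat F_T)$, part (I) follows from (\ref{top}) and (\ref{gammam}) by letting $n\to\infty$ and then $m\to\infty$. The same concentration argument shows that the rows of $\bE_T$ in each $C_k^*$ have empirical law within $o(1)$ of $\mathcal N(0,I_m)$ in $W_2$, uniformly in $T$. Convergence of second moments gives the first claim of (III). Continuity with $\bw=(1,\dots,1)$ and (\ref{half}) give the second.
\end{proof}

We measure the distance from a partition to the truth by
\[
\delta=\delta(\C)=K-1-\mathrm{tr}(P_\C P_*)=\|(I-P_\C)P_*\|_F^2=\|(I-P_*)P_\C\|_F^2 .
\]
Since $P_\C\bM_j=P_\C P_*\bM_j$, we have $(1-\delta)u_j^*\le u_j(\C)\le u_j^*$. For $K=2$ the first inequality is an equality, and $1-\delta$ is the squared sample correlation between the two cluster indicators.

\begin{lemma}\label{L:delta}
We have $\ECR(\C)\le\delta$. Suppose that the rows of a matrix $Z$ are constant on each $C_k^*$, and that rows from different true clusters are at distance at least $d$. Then $\|(I-P_\C)P_*Z\|_F^2\ge d^2\delta\min_kn_k/2$.
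\end{lemma}
\begin{proof}
Put $n_{kl}=|C_k^*\cap C_l|$ and $N=\sum_{k,l}n_{kl}(1-n_{kl}/|C_l|)$. Computing the trace gives $\delta=\sum_{k,l}(n_{kl}/n_k)(1-n_{kl}/|C_l|)$. Hence $\ECR(\C)\le N/n\le\delta\le N/\min_kn_k$. The squared norm in the statement is the within-cluster sum of squares of $Z$ for $\C$. In its pairwise form, it is at least $d^2\sum_l|C_l|^{-1}\sum_{k<k'}n_{kl}n_{k'l}=d^2N/2$.
\end{proof}

\begin{lemma}\label{L:signal}
If $K=2$, then for all $\C$,
\begin{equation}\label{two}
V(a(\C))^2/n^2\le\beta^2(1-\delta)+(2/\pi)^2\delta+o(1+\beta^2).
\end{equation}
For any $K$, if $\liminf\beta>\beta_0$, then $\liminf R>1$ and there is a constant $c>0$ such that, for all $\C$,
\begin{equation}\label{stab}
V(a(\C))^2\le n^2\beta^2(1-c\delta+o(1)).
\end{equation}
\end{lemma}
\begin{proof}
We have $(a_j-\Lambda)_+\le u_j+2\sqrt{u_je_j}+(e_j-\Lambda)_+$. By (\ref{large}), $\sum_ju_je_j\lesssim n\lambda^2\sum_{j\le p^*}e_j=o(n^2\beta)$. Therefore
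\begin{equation}\label{split}
V(a)^2\le\|u\|_2^2+V(e)^2+o(n^2(1+\beta^2)).
\end{equation}
Put $c_2=2/\pi$, and $c_K=1$ for $K\ge3$. We show that, for fixed $m$,
\begin{equation}\label{block}
\|e^{[m]}\|_1=\max_{|T|=m}\|P_\C\bE_T\|_F^2\le c_Kn\delta+o(n).
\end{equation}
First, $\|P_*\bE_T\|_F^2\le m\Lambda$ and $\|P_\C(I-P_*)\bE_T\|_F^2\le\delta\|\bE_T\|_{op}^2$. This settles $K\ge3$. For $K=2$, write $P_\C=ff^\top$ and $f=P_*f+f_1+f_2$, with $f_k$ supported on $C_k^*$. On that cluster $f_k$ sums to zero and takes at most two values, and $\|f_1\|_2^2+\|f_2\|_2^2=\delta$. Lemma~\ref{L:null}~(III) gives $\|\bE_T^\top f_k\|_2^2\le(2/\pi+o(1))n_k\|f_k\|_2^2$. The triangle and Cauchy--Schwarz inequalities now give (\ref{block}). By (\ref{top}), it follows that $V(e)\le c_Kn\delta+o(n)$.

For $K=2$ we have $u=(1-\delta)u^*$ and $0\le\delta\le1$. So (\ref{split}) gives (\ref{two}), which implies (\ref{stab}). For $K\ge3$, Lemma~\ref{L:delta}, (A1) and $\beta^2\le D^4p^*\lambda^4$ give
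\[
\|u^*\|_2^2-\|u\|_2^2\ge\min_{j\le p^*}u_j^*\cdot\sum_j(u_j^*-u_j)\ge(1-o(1))\,n^2\beta^2\,\frac{(K-1)\delta}{\beta_0^2}.
\]
Since $\delta^2\le(K-1)\delta$, we obtain (\ref{stab}) from (\ref{split}).

Finally, $R\to\infty$ along any subsequence with $\beta\to\infty$. Along a subsequence with bounded $\beta$ we have $\lambda\to0$, so $\gamma\le\beta_0+o(1)$ by Lemma~\ref{L:null}~(II). Thus $\liminf R>1$.
\end{proof}

The last lemma says that a nearly correct partition loses to $\C^*$ even under its own weights.

\begin{lemma}\label{L:exact}
Suppose that $\liminf\beta>0$. Fix a constant $A'$ and a sequence $\epsilon_n\to0$. With probability tending to one,
\[
\sum_j(a_j(\C)-\Delta)_+\,(a_j(\C)-a_j^*)<0
\]
for all $\C\neq\C^*$ with $\delta(\C)\le\epsilon_n$ and all $\Delta\in[0,n\lambda^2/4]$ with $qH(\Delta)\le A'n\tau$.
\end{lemma}
\begin{proof}
By (A2) and $\beta\gtrsim1$, we have $n\lambda^2/\Lambda\to\infty$ and $p^*\lambda^2/\log n\to\infty$.

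Condition on the labels, and put $m=n\,\ECR(\C)\le n\delta$. Since $m<\min_kn_k$, every true cluster is the majority in some cluster of $\C$. So $\C$ is obtained from $\C^*$ by moving $m\ge1$ samples, and there are at most $(eKn/m)^m$ such partitions. Put $t=3m\log(eKn/m)$. Since $\sum_m(eKn/m)^{-2m}\to0$, a bound that fails with probability $O(e^{-t})$ for each fixed $\C$ holds for all of them at once. We will use
\begin{equation}\label{t}
n\delta\ge1,\qquad t\lesssim\min(n,\ n\delta\log n),\qquad t^2=o(nm)=o(n^2\delta).
\end{equation}
In particular, Lemma~\ref{L:bulk}~(I) gives
\begin{equation}\label{spikes}
\sum_je_j^2\one\{e_j>\Lambda\}\le A^2t^2=o(n^2\delta).
\end{equation}

\emph{Noise features.} Those with $e_j>\Lambda$ contribute at most the quantity in (\ref{spikes}). The others contribute $\sum_{j>p^*}Y_j$, where
\[
Y_j=(e_j-\Delta)_+\one\{e_j\le\Lambda\}(e_j-e_j^*)\le\Lambda^2 .
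\]
We may assume that $\Delta\le\Lambda$. Given $P_\C\bE_j$, the mean of $e_j^*$ is at least $\|P_*P_\C\bE_j\|_2^2\ge(1-\delta)e_j$, and its second moment is $O(1+e_j^2)$. With (\ref{xi}), this gives $\E Y_j\le\delta\Lambda H(\Delta)$ and $\E Y_j^2\lesssim\Lambda^2H(\Delta)$. Since $\max_je_j^*\le\Lambda$, rounding $\Delta$ up to a multiple of $1/p$ changes the sum by at most $\Lambda$, and it preserves the bound on $qH(\Delta)$. Apply Bernstein's inequality at these grid points, with exponent $t+\log(p\Lambda+2)\lesssim n\delta\Lambda$. We get
\[
\sum_{j>p^*}Y_j\lesssim\delta\Lambda n\tau+n\sqrt{\delta\tau\Lambda^3}+n\delta\Lambda^3=o(n^2\delta),
\]
because $\tau\Lambda^3=o(n)$ and $n\delta\ge1$.

\emph{Relevant features.} All sums now run over $j\le p^*$. Since $e_j^*\le\Lambda=o(n\lambda^2)$, we have $a_j^*=(1+o(1))nb_j$. For the same reason, the sample means of the true clusters on these features are at squared distances $\gtrsim p^*\lambda^2$. Put $\rho_j=a_j^*-\Delta\asymp n\lambda^2$ and $d_j=a_j-a_j^*$. Then $(a_j-\Delta)_+d_j\le\rho_jd_j+d_j^2$, and $d_j=-\omega_j+2\zeta_j+\nu_j$ with
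\[
\omega_j=\|(I-P_\C)P_*\bX_j\|_2^2,\quad \zeta_j=\langle P_\C P_*\bX_j,(I-P_*)\bE_j\rangle,\quad \nu_j=\|P_\C(I-P_*)\bE_j\|_2^2 .
\]
Lemma~\ref{L:delta}, applied to the matrix of sample means, gives
\begin{equation}\label{drift}
\sum_j\rho_j\omega_j\gtrsim n^2p^*\lambda^4\delta\asymp n^2\beta^2\delta .
\end{equation}
It remains to show that all other terms are $o(n^2\beta^2\delta)$. First, $\omega_j\le\delta a_j^*$, so $\sum_j\omega_j^2\lesssim n^2\beta^2\delta^2$. Given $P_*\bX$, the $\zeta_j$ are independent centered Gaussians with variance at most $\delta a_j^*$. The $\nu_j$ are independent Gaussian quadratic forms with trace $\delta$. Hence, except with probability $O(e^{-t})$,
\[
\sum_j\rho_j\zeta_j\lesssim\sqrt{t\delta p^*n^3\lambda^6},\qquad \sum_j\zeta_j^2+n\lambda^2\sum_j\nu_j\lesssim n\lambda^2\delta(p^*+t).
\]
The first sum is affine in $\Delta$, so it suffices to bound it at the two endpoints. By (\ref{t}), the ratios of these two bounds to $n^2p^*\lambda^4\delta$ are
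\[
O\Big(\sqrt{\frac{\log n}{p^*\lambda^2}}\Big)\qquad\text{and}\qquad O\Big(\frac1{n\lambda^2}+\frac1{p^*\lambda^2}\Big),
\]
and both tend to zero. Finally, $\nu_j\le2e_j+2e_j^*$ gives
\[
\sum_j\nu_j^2\le4\Lambda\sum_j\nu_j+16\sum_je_j^2\one\{e_j>\Lambda\}=o(n^2\beta^2\delta).
\]
Thus the negative term $-\sum_j\rho_j\omega_j$ dominates all the others, including the contribution of the noise features.
\end{proof}

\subsection{Proof of Theorem \ref{T:det}}
\begin{proof}
The value $J(1)=\max_j\max_\C a_j(\C)$ does not change when the entries of a column are permuted. Since $J(s)\le sJ(1)$ and $J_r(s)\ge J_r(1)=J(1)$, we have
\begin{equation}\label{logs}
\Gap(s)\le\log s .
\end{equation}
So $\max_s\Gap(s)\ge\log s_0$ implies $\hat s\ge s_0$.

Let $y=a^{(r)}(\C)$ have the largest Euclidean norm among all partitions. Then $\|y\|_2=J_r(\sqrt p)\ge J(1)$ and $\|y\|_1=\|P_\C\bX^{(r)}\|_F^2\le(K-1)\|\bX^{(r)}\|_{op}^2$. Hence $y/\|y\|_2$ is feasible for every $s\ge s_0$, and $J_r(\hat s)=J_r(\sqrt p)$. The inequality $\Gap(\hat s)\ge\Gap(\sqrt p)$ now gives $\hat\bw^\top a(\hat\C)\ge J(\sqrt p)\ge\|a(\hat\C)\|_2$. The conclusion follows from the equality case of the Cauchy--Schwarz inequality.
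\end{proof}

\subsection{Proof of Theorem \ref{T:main}}
\begin{proof}
It suffices to argue along subsequences on which $\beta$, $R$ and $\gamma n\tau/q$ converge in $[0,\infty]$. The gap is constant for $s\ge\sqrt p$, so $\hat s$ maximizes it on $[1,\infty)$. Replacing $\hat s$ by $\|\hat\bw\|_1$ leaves $J$ unchanged and does not increase any $J_r$. It gives another maximizer with the same solution and the same soft threshold. We may therefore assume that $\hat s=\|\hat\bw\|_1$.

\emph{Step 1: $\hat s\to\infty$.} The weight $b/\beta$ is feasible at $s=\tau$, so $J(\tau)\ge(1-o(1))n\beta$. Lemmas~\ref{L:soft} and~\ref{L:null} give $J_r(\tau)\le\tau\Lambda+(\gamma+o(1))n$. Hence
\begin{equation}\label{height}
\Gap(\hat s)\ge\log R-o(1).
\end{equation}
If $\beta\to\infty$, the claim follows from (\ref{logs}). Otherwise $\lambda\to0$. Fix $s$. The quantity
\[
\sqrt{J(s)}=\max_{\C,\bw}\|P_\C\bX\,\mathrm{diag}(\sqrt{w_j})\|_F
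\]
is a seminorm of $\bX$ that is bounded by the Frobenius norm. Its value on $\bM$, permuted or not, is at most $D\lambda\sqrt{sn}=o(\sqrt n)$. The noise matrix and its permuted copies have the same law, so Gaussian concentration gives $\sqrt{J(s)}-\sqrt{J_r(s)}=o(\sqrt n)$. Also $J_r(s)\ge J(1)\ge(2/\pi-o(1))n$. Thus $\Gap(s)\to0$. The functions $\log J$ and $\log J_r$ are $1$-Lipschitz in $\log s$, so the convergence is uniform on bounded intervals. Since $\liminf R>1$, the claim follows from (\ref{height}).

\emph{Step 2: the optimal values at $\hat s$.} Let $\Delta_0$ minimize $\hat s\Delta+\sqrt{\gamma^2n^2+Q(\Delta)}$ on $[0,\Lambda]$. Put $\xi_1=\hat s\Delta_0/(\gamma n)$ and $\xi_2=Q(\Delta_0)/(\gamma n)^2$. Consider any $y=a^{(r)}(\C)$ with $V(y)=(\gamma+o(1))n$, which exists by Lemma~\ref{L:null}. We have $\|(y-\Lambda)_+\|_1\le An\le\hat sV(y)$, so by Lemma~\ref{L:soft} its soft threshold is at most $\Lambda$. Then (\ref{second}) gives
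\[
J_r(\hat s)\ge(1-o(1))\,\gamma n\,\big(\xi_1+\sqrt{1+\xi_2}\big).
\]
For the original data, use $\Delta_0$ in Lemma~\ref{L:soft}. By (\ref{second}) and (\ref{stab}),
\[
J(\hat s)\le(1+o(1))\,\beta n\,\big(\xi_1/R+\sqrt{1+\xi_2/R^2}\big).
\]
Since $\liminf R>1$, the ratio of the second bracket to the first stays below a constant less than one whenever $\xi_1+\xi_2$ is bounded away from zero. So (\ref{height}) forces $\xi_1,\xi_2\to0$. Using $\Delta_0$ once more, we obtain for all $\C$
\[
h_{\hat s}(a^{(r)}(\C))\le V(a^{(r)}(\C))+o(n),\qquad h_{\hat s}(a(\C))\le V(a(\C))+o(n\beta).
\]
Together with the lower bound on $J_r(\hat s)$ and (\ref{height}), this gives
\begin{equation}\label{values}
J_r(\hat s)=(1+o(1))\gamma n,\qquad J(\hat s)=(1+o(1))\beta n .
\end{equation}
It follows that $V(a(\hat\C))\ge(1-o(1))\beta n$, and so $\delta(\hat\C)\to0$ by (\ref{stab}). Likewise, every optimal $y$ of a permuted copy has $V(y)=(1+o(1))\gamma n$. Its soft threshold $t$ is at most $\Lambda$, and $V(y)\le g_y(t)\le J_r(\hat s)$. Substituting in (\ref{kkt}) and using (\ref{large}) and (\ref{first}), we get
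\begin{equation}\label{permkkt}
(1+o(1))\,qH(t)+o(n\tau)\le(1+o(1))\,\gamma n\hat s,\quad\text{with equality if }t>0 .
\end{equation}

\emph{Step 3: balancing the slopes.} Each of $J$ and $J_r$ is a maximum of finitely many functions that are differentiable on $(1,\infty)$. By Lemma~\ref{L:soft}, its left and right derivatives are the smallest and largest soft thresholds among the optimal partitions. Call these $t_r^-$ and $t_r^+$ for $J_r$ at $\hat s$. The left derivative of the gap at $\hat s$ is nonnegative and the right derivative is nonpositive. Therefore
\[
\frac1B\sum_r\frac{t_r^-}{J_r(\hat s)}\le\frac{\hat\Delta}{J(\hat s)}\le\frac1B\sum_r\frac{t_r^+}{J_r(\hat s)} .
\]
Put $R'=B^{-1}\sum_rJ(\hat s)/J_r(\hat s)=(1+o(1))R$ and $\bar t=\hat\Delta/R'$. Then
\begin{equation}\label{between}
\min_rt_r^-\le\bar t\le\max_rt_r^+\le\Lambda .
\end{equation}
In particular, $\hat\Delta\lesssim\beta\Lambda=o(n\lambda^2)$.

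\emph{Step 4: the equation for the threshold.} At $\hat\C$ we have $u_j=(1+o(1))nb_j$ and $|a_j-u_j|\le2\sqrt{u_je_j}+e_j$. By (\ref{large}), the Cauchy--Schwarz inequality and $\hat\Delta=o(n\lambda^2)$,
\[
\sum_{j\le p^*}\big|(a_j-\hat\Delta)_+-nb_j\big|=o(n\|b\|_1).
\]
Since $\|b\|_\infty\|b\|_1\lesssim\beta^2$, taking the inner product with $b/\beta$ gives $g_a(\hat\Delta)\ge(1-o(1))n\beta$. Also $g_a(\hat\Delta)\le J(\hat s)$. Hence, by (\ref{first}) and (\ref{values}),
\begin{equation}\label{shat}
\hat s=\frac{\|(a-\hat\Delta)_+\|_1}{g_a(\hat\Delta)}=(1+o(1))\Big(\tau+\frac{qH(\hat\Delta)}{n\beta}\Big).
\end{equation}
Thus $\hat s\gtrsim\tau$, and the term $o(n\tau)$ in (\ref{permkkt}) can be absorbed into the right side. Apply (\ref{permkkt}) to the two extreme thresholds in (\ref{between}). As $H$ is decreasing, we get $qH(\bar t)\le(1+o(1))\gamma n\hat s$, with asymptotic equality if $\bar t>0$.

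Write $\varphi_R(t)=H(t)-H(Rt)/R$. Since $(1-1/R')H\le\varphi_{R'}\le H$, an error $o(H(\bar t))$ is also $o(\varphi_{R'}(\bar t))$. Inserting (\ref{shat}) therefore gives
\begin{equation}\label{fixed}
\varphi_{R'}(\bar t)\le(1+o(1))\frac{\gamma n\tau}q,\quad\text{with asymptotic equality if }\bar t>0 .
\end{equation}
The right side equals $(1+o(1))\varphi_{R'}(0)\,q_c/q$.

\emph{Step 5: exact recovery.} By (\ref{fixed}), $qH(\hat\Delta)\le qH(\bar t)\lesssim n\tau$. The pair $(\C^*,\hat\bw)$ is feasible, so $\sum_j\hat w_j(a_j(\hat\C)-a_j^*)\ge0$. Lemma~\ref{L:exact} then forces $\hat\C=\C^*$. For $j\le p^*$ we have $a_j^*=(1+o(1))nb_j>\hat\Delta$, so every relevant feature is selected.

\emph{Step 6: proof of (I).} Suppose that $\limsup q/q_c<1$. Equality in (\ref{fixed}) would give $\varphi_{R'}(\bar t)>\varphi_{R'}(0)$, which is impossible. So $\hat\Delta=0$ and all features are selected.

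Now let $y=a^{(r)}(\C)$ have the largest Euclidean norm. Then $\|y\|_2\ge(1-o(1))\gamma n$. Since $q\lesssim n\tau$, (\ref{large}) and (\ref{first}) give
\[
\frac{\|y\|_1}{\|y\|_2}\le\frac{(K-1)q}{\gamma n}+o(\tau)=\frac q{q_c}\,\tau+\frac{(K-1)q}{\beta n}+o(\tau)<\hat s ,
\]
where the last step is (\ref{shat}). Thus $J_r(\sqrt p)=J_r(\hat s)$ for all $r$, and $\sqrt p$ also maximizes the gap.

\emph{Step 7: proof of (II) and (III).} Suppose that $\liminf q/q_c>1$. Then $\bar t=0$ contradicts (\ref{fixed}), so $\varphi_{R'}(\bar t)=(1+o(1))\varphi_R(t^*)$. Along our subsequence, $\varphi_R$ and $\varphi_{R'}$ converge uniformly to the same continuous, strictly decreasing function, which is $H$ if $R\to\infty$. If $\gamma n\tau/q$ has a positive limit, that limit is below the value of this function at zero. Then $\bar t$ and $t^*$ have the same positive limit. If $\gamma n\tau/q\to0$, we use $\varphi_R\asymp\varphi_{R'}\asymp H$ and $\log H(t)\sim-t/2$ to get $\bar t\sim t^*\sim2\log(q/(n\tau))$. In both cases $\hat\Delta/\Delta^*\to1$.

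By Step 5, $N_0$ is the number of $j>p^*$ with $a_j^*>\hat\Delta$, and these $a_j^*$ are i.i.d.\ $\chi^2_{K-1}$. The Glivenko--Cantelli theorem gives (II). For any fixed $\epsilon>0$, $N_0$ lies between the two binomial counts at the deterministic levels $(1\pm\epsilon)\Delta^*$. Since $\PP(\chi^2_{K-1}>2c\log q)=q^{-c+o(1)}$ uniformly for bounded $c\ge0$, Markov's and Chebyshev's inequalities give (III).
\end{proof}

\subsection{Proof of Corollary \ref{C:main}}
\begin{proof}
Here $\tau=\sqrt{p^*}$ and $R\asymp\beta\asymp\sqrt{p^*}\to\infty$. So $q_c\sim\gamma n\sqrt{p^*}/(K-1)$, and $p-q=p^*=o(q_c)$ by (A2). Part (I) follows from Theorem~\ref{T:main}~(I). In part (II), Step 7 above shows that $t^*\gtrsim1+\log(q/q_c)$, while $\log q\lesssim\log n+\log(q/q_c)$. Hence $\alpha\gtrsim\sqrt{p^*}/\log n\to\infty$, and Theorem~\ref{T:main}~(III) applies.
\end{proof}

\subsection{Proof of Theorem \ref{T:collapse}}
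\begin{proof}
Let $\C^\circ$ split the samples by the sign of the noise feature $\bX_p$. Then $a_p(\C^\circ)=(2/\pi+o(1))n$. The other columns are independent of $\C^\circ$, and each has i.i.d.\ sub-Gaussian entries. As in Lemma~\ref{L:bulk}, $a_j(\C^\circ)\le\Lambda$ for all $j<p$. Thus $(a(\C^\circ)-\Lambda)_+$ has a single nonzero entry. By Lemma~\ref{L:soft}, for every $s\ge1$ there is $\Delta\in[0,\Lambda]$ such that
\[
s\Delta+g_{a(\C^\circ)}(\Delta)=h_s(a(\C^\circ))\le h_s(a(\C_s))\le s\Delta+g_{a(\C_s)}(\Delta).
\]
Cancel $s\Delta$, square, and apply (\ref{second}) to both sides. The terms $Q(\Delta)$ cancel. The errors are $o(n^2)$, because $Q(\Delta)\lesssim p$ and $p\Lambda^2=o(n^3)$. Hence $V(a(\C_s))\ge(2/\pi-o(1))n$, uniformly in $s$. Since $\limsup\beta<2/\pi$, (\ref{two}) gives $\delta(\C_s)\to1$, which says that the correlation tends to zero. Then $|C_k^*\cap C_l|=\pi_k|C_l|+o(n)$ for each cluster $C_l$ of $\C_s$, and the limit of the ECR follows.

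At $\C_s$ we now have $\|u\|_2=o(n)$, so (\ref{split}) gives $V(e)\ge(2/\pi-o(1))n$. By (\ref{top}) and (\ref{block}), for every large fixed $m$,
\[
\big(2/\pi-A/\sqrt m-o(1)\big)^2n^2\le\|e^{[m]}\|_2^2\le\|e\|_\infty\,(2/\pi+o(1))\,n .
\]
Letting $m\to\infty$, and using (\ref{block}) with $m=1$, we get $\|e\|_\infty=(2/\pi+o(1))n$. Finally $\|a-e\|_\infty=o(n)$, since $\|u\|_\infty=o(n)$.
\end{proof}

\subsection{Proof of Theorem \ref{T:l0}}
\begin{proof}
In this proof, $J$ and $J_r$ denote the optimal values of the $\ell_0$-k-means.

(I) Let $(\C,T)$ be an optimal partition and feature set at $s=p^*$. By (\ref{large}), the sum of the $e_j$ over any $p^*$ features, for any partition, is at most $p^*\Lambda+An=o(n\|b\|_1)$. Comparison with the true partition and features gives $J(p^*)\ge(1-o(1))n\|b\|_1$. The triangle inequality then gives $\sum_{j\in T}u_j(\C)\ge(1-o(1))n\|b\|_1$. Since $u_j\le u_j^*$, the set $T$ misses $o(p^*)$ relevant features, and $\sum_j(u_j^*-u_j)=o(np^*\lambda^2)$. Lemma~\ref{L:delta} yields $\ECR(\C)\le\delta\to0$.

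(II) Here $A$ depends only on $K$. Put $\eta=\epsilon/(1+\epsilon)$ and $\kappa=\eta/(10A)$. For a fixed partition, the number of noise features with $a_j^{(r)}>\eta\log p$ is binomial with mean $p^{1-\eta/2+o(1)}$, which is of larger order than $n+p^*$. By Chernoff's bound, this number exceeds $p^*$ for all partitions at once. So one such feature can be added to the optimal set of size $p^*-1$. Also $J_r(p^*-1)\le p^*\Lambda+An\le3Ap^*\log p$. Therefore
\[
\frac{J_r(p^*)}{J_r(p^*-1)}\ge1+\frac{\eta}{3Ap^*}.
\]
For the original data, part (I) shows that $T$ contains at least $p^*/3$ relevant features with $b_j\le\kappa\|b\|_1/p^*$. Since $a_j\le2u_j+2e_j$, their average BCSS is at most $(2\kappa+o(1))n\|b\|_1/p^*$. Removing the one with the smallest BCSS gives $J(p^*-1)/J(p^*)\ge1-3\kappa/p^*$. As $3\kappa<\eta/(3A)$, we get $\Gap(p^*-1)>\Gap(p^*)$ for large $n$. Hence the number of selected features is not $p^*$.
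\end{proof}

\begin{thebibliography}{99}
\bibitem{WT} D. M. Witten and R. Tibshirani. A framework for feature selection in clustering. \emph{Journal of the American Statistical Association}, 105:713--726, 2010.
\bibitem{TWH} R. Tibshirani, G. Walther and T. Hastie. Estimating the number of clusters in a data set via the gap statistic. \emph{Journal of the Royal Statistical Society B}, 63:411--423, 2001.
\bibitem{Chang} X. Chang, Y. Wang, R. Li and Z. Xu. Sparse K-means with $\ell_\infty/\ell_0$ penalty for high-dimensional data clustering. arXiv:1403.7890, 2014.
\bibitem{AP} E. Arias-Castro and X. Pu. A simple approach to sparse clustering. arXiv:1602.07277, 2016.
\bibitem{Chang2} X. Chang, Y. Wang, R. Li and Z. Xu. Sparse k-means with $\ell_\infty/\ell_0$ penalty for high-dimensional data clustering. \emph{Statistica Sinica}, 28:1265--1284, 2018.
\bibitem{KL} J. Kim and J. Lim. Strong consistency of sparse K-means clustering. arXiv:2501.09983, 2025.
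\bibitem{SWF} W. Sun, J. Wang and Y. Fang. Regularized k-means clustering of high-dimensional data and its asymptotic consistency. \emph{Electronic Journal of Statistics}, 6:148--167, 2012.
\bibitem{CD} S. Chakraborty and S. Das. A strongly consistent sparse $k$-means clustering with direct $l_1$ penalization on variable weights. arXiv:1903.10039, 2019.
\bibitem{RZ} J. Raymaekers and R. H. Zamar. Regularized K-means through hard-thresholding. arXiv:2010.00950, 2020.
\bibitem{ZZF} P. Zhao, D. Zhuang and L. Feng. Sparse $K$-spatial-median clustering for high-dimensional data. arXiv:2605.00598, 2026.
\bibitem{ASW} M. Azizyan, A. Singh and L. Wasserman. Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. arXiv:1306.2035, 2013.
\bibitem{VA} N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. arXiv:1405.1478, 2014.
\bibitem{EGV} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.
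\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28:1302--1338, 2000.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\bibitem{Pollard} D. Pollard. Quantization and the method of $k$-means. \emph{IEEE Transactions on Information Theory}, 28:199--205, 1982.
\end{thebibliography}
\end{document}
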